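# A Short Proof of the Differential Stability Bounds for Parametrized Nonconvex Programming

Claude

*Autonomous unpublished manuscript*

**Introduction.** At a regular solution of a mathematical program, the Kuhn–Tucker vectors control the rate of change of the extremal value. Bounds of this kind for the directional Dini derivatives were obtained by Gauvin and Tolle [5] and Gauvin and Dubeau [4] in finite dimensions, and by Lempio and Maurer [8] in infinite dimensions. Nguyen Dinh Hoa [11] derived them by means of tangent cones, under the regularity condition $(R^r)$ of Penot [12].

The purpose of this note is a simpler proof of these bounds. We work in Banach spaces, with closed convex constraint sets, a strictly differentiable constraint mapping, and $(R^r)$. The upper bound needs a differentiable objective. For the lower bound the objective is strictly differentiable, the data are continuous, and the feasible sets are uniformly compact.

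The usual proof, for instance that of [3, Theorem 4.26], rests on the Robinson–Ursescu theorem, on Robinson's stability theorem, and on duality for the linearized problem. We use none of these. We add the linearized objective to the constraints as one more equation. A single separation then places the desired displacement in the interior of a closed convex set, and a single iteration solves the nonlinear system exactly. Both bounds and the existence of Kuhn–Tucker vectors follow.

Section I contains the iteration and Section II the separation. They are combined in the fundamental Lemma 3.1 of Section III. The main theorem is proved in Section IV. Section V compares the argument with earlier ones and gives the origin of its ideas.

The copy of [11] available to me ends within the statement of its Lemma 3.1. Theorem 4.1 below therefore states the bounds announced in the introduction of [11], in the setting of its Sections I and II, and is not a quotation. The restrictions made there to a reflexive space and a finite dimensional parameter are not needed.

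## I. Preliminaries

**1. Notation.** We write $\mathbb B(w,r)$ for the closed ball with center $w$ and radius $r$. Products carry the maximum norm. If $B$ is convex and $x_0\in B$, the *radial tangent cone* and the *normal cone* are

$$T^r_{x_0}B=\operatorname{cone}(B-x_0)=\bigcup_{k>0}k(B-x_0),\qquad N_{x_0}B=\{x^*:\langle x^*,x-x_0\rangle\le 0\ \text{ for all } x\in B\}.$$

Differentiability is meant in the sense of Fréchet. A mapping $g$ is *strictly differentiable* at $p$ if, for each $\varepsilon>0$, the difference $g-g'(p)$ is $\varepsilon$-Lipschitzian on some neighborhood of $p$. Every $C^1$ mapping has this property.

From functional analysis we use Baire's category theorem and the separation of a nonempty open convex set from a point outside it. The Banach–Steinhaus and Alaoglu theorems serve only to show that the set of Kuhn–Tucker vectors is weak\*-compact.

**2. A covering lemma.** This is the halving argument of the open mapping theorem, applied to a ball which need not be centered at the origin.

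LEMMA 1.1. *Let $\Lambda:E\to W$ be a bounded linear operator between Banach spaces, and let $U$ be a closed convex set with $0\in U\subset\mathbb B(0,1)$. Suppose that $r>0$ and $\mathbb B(w,2r)\subset\operatorname{cl}\Lambda(U)$. If $z\in E$, $t>0$, and $\Phi:z+tU\to W$ is such that $\Phi-\Lambda$ is $(r/2)$-Lipschitzian, then*

$$\Phi(z)+t\,\mathbb B(w,r)\subset\Phi(z+tU).$$

Proof. Let $q$ belong to the left side, and put $s_j=2^{-j}t$. Starting from $z_0=z$, we construct points such that

$$z_j\in z+(t-s_j)U,\qquad q-\Phi(z_j)\in s_j\,\mathbb B(w,r).\tag{1}$$

They lie in $z+tU$, because $U$ is convex and contains $0$.

Given $z_j$, the second relation says that $q-\Phi(z_j)=s_{j+1}(w+p)$ with $p\in\mathbb B(w,2r)$. Choose $u\in U$ with $\|p-\Lambda u\|\le r/2$ and set $z_{j+1}=z_j+s_{j+1}u$. By convexity, $z_{j+1}\in z+(t-s_{j+1})U$. Moreover,

$$q-\Phi(z_{j+1})-s_{j+1}w=s_{j+1}(p-\Lambda u)-\big[\Phi(z_{j+1})-\Phi(z_j)-s_{j+1}\Lambda u\big],$$

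and each of the two terms on the right has norm at most $s_{j+1}r/2$. So (1) holds for $j+1$.

Since $\|z_{j+1}-z_j\|\le s_{j+1}$, the sequence converges to a point of the closed set $z+tU$. By (1) and continuity, $\Phi$ takes the value $q$ there. ∎

## II. Regular points and Kuhn–Tucker vectors

Let $X,Y$ be Banach spaces, and let $B\subset X$ and $C\subset Y$ be closed and convex. Let $A$ be an open neighborhood of $0$ in a normed space $Z$. For $f:X\times A\to\mathbb R$ and $g:X\times A\to Y$, consider

$$(\mathscr P_a)\qquad\text{minimize } f(x,a)\quad\text{subject to}\quad x\in B,\quad g(x,a)\in C.$$

Denote its feasible set by $S(a)$, its solution set by $P(a)$, and its extremal value by $v(a)=\inf\{f(x,a):x\in S(a)\}$, where $\inf\emptyset=+\infty$.

We call $x_0\in S(0)$ *regular* if $f$ is differentiable at $(x_0,0)$, $g$ is strictly differentiable at $(x_0,0)$, and

$$(R^r)\qquad g'_x\big(T^r_{x_0}B\big)-T^r_{g(x_0,0)}C=Y.$$

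Here and below, the partial derivatives $f'_x,f'_a,g'_x,g'_a$ are taken at $(x_0,0)$. The set of *Kuhn–Tucker vectors* is

$$K(x_0)=\{y^*\in N_{g(x_0,0)}C:\ 0\in f'_x+y^*\circ g'_x+N_{x_0}B\}.$$

Equivalently, $y^*\in K(x_0)$ if and only if

$$f'_xh+\langle y^*,g'_xh-c\rangle\ge0\qquad\text{for all } h\in T^r_{x_0}B,\ c\in T^r_{g(x_0,0)}C.\tag{2}$$

The derivative of the Lagrangian with respect to the parameter is written

$$L'_a(x_0,y^*)d=f'_ad+\langle y^*,g'_ad\rangle\qquad(d\in Z).$$

Fix a regular point $x_0$. In Lemma 2.1 and in the proof of Lemma 3.1 we translate $X$ and $Y$ so that $x_0=0$ and $g(x_0,0)=0$. Put

$$M=B\times C\times[0,\infty),\qquad U=M\cap\mathbb B(0,1),$$

$$\Lambda(x,c,s)=(g'_xx-c,\ f'_xx+s),\qquad Q=\operatorname{cl}\Lambda(U)\subset Y\times\mathbb R.$$

By convexity, $\operatorname{cone}U=\operatorname{cone}M=T^r_0B\times T^r_0C\times[0,\infty)$.

LEMMA 2.1. *Let $w=(y,\alpha)\in Y\times\mathbb R$ satisfy $\langle y^*,y\rangle+\alpha>0$ for every $y^*\in K(x_0)$, a condition which is void if $K(x_0)=\emptyset$. Then $w/k\in\operatorname{int}Q$ for some $k>0$.*

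Proof. By $(R^r)$, the cone $\Lambda(\operatorname{cone}U)$ contains a vertical ray $\{\eta\}\times[\beta_\eta,\infty)$ over each $\eta\in Y$. Hence the closed sets $iQ-(0,j)$, with $i,j$ positive integers, cover $Y\times\mathbb R$. By Baire's theorem, $\operatorname{int}Q\ne\emptyset$.

Suppose that $w$ lies outside the open convex cone $\bigcup_{k>0}k\operatorname{int}Q$. Then some nonzero continuous functional $(y^*,\lambda)$ is nonnegative on this cone and nonpositive at $w$. The interior of the convex set $Q$ is dense in $Q$, so the functional is nonnegative on $\Lambda(\operatorname{cone}U)$, and in particular on all the vertical rays above. Thus $\lambda\ge0$. If $\lambda=0$, then $y^*\ge0$ on $Y$, so $y^*=0$, which is excluded.

We may therefore take $\lambda=1$. Nonnegativity on $\Lambda(\operatorname{cone}U)$ now gives (2). Thus $y^*\in K(x_0)$ and $\langle y^*,y\rangle+\alpha\le0$, contrary to the hypothesis. ∎

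## III. Stability of feasible points

The next lemma moves a feasible point along with the parameter, at a prescribed first order cost. The starting point is allowed to vary, which is why one lemma gives both bounds.

LEMMA 3.1. *Let $x_0$ be regular, let $d\in Z$, and let $\gamma\in\mathbb R$ satisfy $\gamma>L'_a(x_0,y^*)d$ for all $y^*\in K(x_0)$. Suppose that*

$$x_n\in S(a_n),\qquad(x_n,a_n)\to(x_0,0),\qquad t_n\to0^+,\qquad d_n\to d.$$

*Then for large $n$ there are points $x_n'\in S(a_n+t_nd_n)$ with*

$$\|x'_n-x_n\|=O(t_n),\qquad f'_x(x'_n-x_n)+t_nf'_ad_n\le\gamma t_n.\tag{3}$$

*If, in addition, either $(x_n,a_n)=(x_0,0)$ for all $n$, or $f$ is strictly differentiable at $(x_0,0)$, then*

$$v(a_n+t_nd_n)\le f(x_n,a_n)+\gamma t_n+o(t_n).\tag{4}$$

Proof. Lemma 2.1 applies to $w=(-g'_ad,\ \gamma-f'_ad)$. It gives $k,r>0$ with $\mathbb B(w/k,2r)\subset Q$. Define

$$\Phi_a(x,c,s)=\big(g(x,a)-c,\ f'_xx+f'_aa+s\big),$$

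$$b_n=a_n+t_nd_n,\qquad m_n=\big(x_n,g(x_n,a_n),0\big),\qquad z_n=(1-kt_n)m_n,$$

$$q_n=\Phi_{a_n}(m_n)+(0,\gamma t_n)=\big(0,\ f'_xx_n+f'_aa_n+\gamma t_n\big).$$

Then $m_n\in M$ and $m_n\to0$. For large $n$, convexity gives $z_n+kt_nU\subset M$. These sets shrink to the origin and $b_n\to0$. So, by the strict differentiability of $g$, the mapping $\Phi_{b_n}-\Lambda$ is $(r/2)$-Lipschitzian on $z_n+kt_nU$ for large $n$.

Since $(z_n-m_n)/t_n\to0$ and $(b_n-a_n)/t_n\to d$, strict differentiability also gives

$$\frac{q_n-\Phi_{b_n}(z_n)}{t_n}=(0,\gamma)-\frac{\Phi_{b_n}(z_n)-\Phi_{a_n}(m_n)}{t_n}\longrightarrow(0,\gamma)-(g'_ad,f'_ad)=w.$$

Hence $q_n\in\Phi_{b_n}(z_n)+kt_n\mathbb B(w/k,r)$ for large $n$. By Lemma 1.1,

$$q_n=\Phi_{b_n}(x'_n,c_n,s_n)\quad\text{for some }(x'_n,c_n,s_n)\in z_n+kt_nU\subset M.$$

The first coordinate says that $g(x'_n,b_n)=c_n\in C$, so $x'_n\in S(b_n)$. The second gives the inequality in (3), because $s_n\ge0$. Also $\|x'_n-x_n\|\le kt_n(\|x_n\|+1)=O(t_n)$.

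Under either additional assumption,

$$f(x'_n,b_n)=f(x_n,a_n)+f'_x(x'_n-x_n)+t_nf'_ad_n+o(t_n).$$

Together with (3) and $v(b_n)\le f(x'_n,b_n)$, this proves (4). ∎

Remark 3.2. The stability of $S(0)$ at a regular point $x_0$, in the sense of [11, Section III], is a special case. Given $b_n\to0$, apply the lemma with $f=0$, $d=0$, $\gamma=1$, $(x_n,a_n)=(x_0,0)$, $t_n=\|b_n\|^{1/2}+1/n$ and $d_n=b_n/t_n$. We obtain $x'_n\in S(b_n)$ with $x'_n\to x_0$.

## IV. Bounds for the directional Dini derivatives

When $v(0)$ is finite, put

$$D^+v(0;d)=\limsup_{t\to0^+,\ d'\to d}\frac{v(td')-v(0)}t,\qquad D_+v(0;d)=\liminf_{t\to0^+,\ d'\to d}\frac{v(td')-v(0)}t.$$

The ordinary Dini derivatives, in which $d'=d$, lie between these two numbers, so the bounds below hold for them as well. The mapping $S$ is *uniformly compact near* $0$ if one compact set contains $S(a)$ for all $a$ in a neighborhood of $0$.

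THEOREM 4.1. *Consider the problems $(\mathscr P_a)$ of Section II.*

(i) *If $x_0\in P(0)$ is regular, then $K(x_0)$ is nonempty and weak\*-compact, and for every $d\in Z$*

$$D^+v(0;d)\le\max_{y^*\in K(x_0)}L'_a(x_0,y^*)d.$$

(ii) *Let $f$ and $g$ be continuous, let $S(0)\ne\emptyset$, and let $S$ be uniformly compact near $0$. Assume that every $x\in P(0)$ is regular and that $f$ is strictly differentiable at $(x,0)$ for every such $x$. Then for every $d\in Z$ there is $x_0\in P(0)$ with*

$$D_+v(0;d)\ge\min_{y^*\in K(x_0)}L'_a(x_0,y^*)d.$$

Proof. (i) We use (4) with $(x_n,a_n)=(x_0,0)$. If $K(x_0)$ were empty, we could take $d_n=d=0$ and $\gamma=-1$. This would give $v(0)\le v(0)-t_n+o(t_n)$, which is impossible.

By $(R^r)$, each $y\in Y$ has the form $g'_xh-c$ with $h,c$ as in (2). Then $\langle y^*,y\rangle\ge-f'_xh$ for all $y^*\in K(x_0)$. Applying this to $\pm y$ shows that $K(x_0)$ is pointwise bounded, hence bounded. It is weak\*-closed by (2), hence weak\*-compact.

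For any $\gamma$ greater than the maximum in (i), and any sequences $t_n\to0^+$, $d_n\to d$, inequality (4) reads $v(t_nd_n)\le v(0)+\gamma t_n+o(t_n)$. This proves the upper bound.

(ii) For $a$ near $0$ the set $S(a)$ is compact, so $P(a)\ne\emptyset$ whenever $S(a)\neq\emptyset$. In particular $P(0)\ne\emptyset$. Choose $t_n\to0^+$ and $d_n\to d$ such that, with $a_n=t_nd_n$,

$$\frac{v(a_n)-v(0)}{t_n}\to D_+v(0;d).$$

By (i), $\limsup v(a_n)\le v(0)$. Thus $S(a_n)\neq\emptyset$ for large $n$, and we can choose $x_n\in P(a_n)$. Passing to a subsequence, we have $x_n\to x_0\in S(0)$ and $f(x_0,0)=\lim v(a_n)\le v(0)$. Hence $x_0\in P(0)$.

Let $\mu$ be the minimum in (ii) for this $x_0$, and let $\gamma>-\mu$. Apply Lemma 3.1 to $(x_n,a_n)$ with the reversed directions $-d_n\to-d$. Since $a_n-t_nd_n=0$, inequality (4) becomes

$$v(0)\le v(a_n)+\gamma t_n+o(t_n).$$

Hence $D_+v(0;d)\ge-\gamma$. Letting $\gamma$ decrease to $-\mu$ completes the proof. ∎

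COROLLARY 4.2. *Under the assumptions of Theorem 4.1 (ii), for every $d\in Z$,*

$$\inf_{x\in P(0)}\ \min_{y^*\in K(x)}L'_a(x,y^*)d\ \le\ D_+v(0;d)\ \le\ D^+v(0;d)\ \le\ \inf_{x\in P(0)}\ \max_{y^*\in K(x)}L'_a(x,y^*)d.$$

*If moreover $K(x)=\{y^*(x)\}$ for each $x\in P(0)$, then the directional derivative of $v$ at $0$ exists and equals $\min_{x\in P(0)}L'_a(x,y^*(x))d$.*

Proof. Combine (i) and (ii). In the second case the outer terms coincide, and the infimum is attained at the point $x_0$ given by (ii). ∎

## V. Comparison and conclusions

**1. The hypotheses.** If $Y$ is finite dimensional, the radial cones in $(R^r)$ may be replaced by their closures, since a dense convex subset of $Y$ is all of $Y$. This covers the condition $(R)$ of [11] in that case.

In Theorem 4.1 (ii), compactness and continuity serve only to produce the points $x_n$ and $x_0$. The last paragraph of the proof works equally for points $x_n\in S(a_n)$ with $f(x_n,a_n)\le v(a_n)+o(t_n)$ that have a cluster point in $P(0)$. This is the type of hypothesis used in [3].

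Strict differentiability of $f$ in (ii) cannot be replaced by differentiability. Take $X=Y=Z=C=\mathbb R$, $B=[-1,1]$, $g=0$ and

$$f(x,a)=x^2-\min\{2x^2,|a|\}.$$

Then $P(0)=\{0\}$ and $K(0)=\{0\}$. Since $|f(x,a)|\le x^2$, we have $f'(0,0)=0$, so the lower bound would be $0$. But $v(a)=-|a|/2$ for $|a|\le2$.

**2. Earlier proofs.** The proof in [11] is prepared by the following results:

- the Robinson–Ursescu theorem;
- Nadler's theorem on multivalued contractions;
- a duality theory for convex processes;
- Penot's formulas for the tangent cone to the graph of $S$ and for its polar;
- the multiplier rule.

The proof in [3] avoids convex processes. It still needs Robinson's stability theorem [14], which is obtained from the open mapping theorem for convex multifunctions [13] by a further perturbation argument. It also needs duality for the linearized problem.

Later work goes in directions not treated here. Ngai, Tron and Théra [10] weaken the regularity condition, and Bai and Ye [2] allow nonconvex $C$ in finite dimensions. Both again combine a stability property with duality. Mao and Ye [9] estimate directional subdifferentials of $v$ in Asplund spaces.

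The present proof is shorter for two reasons. First, Lemma 1.1 asks only that the *closure* of $\Lambda(U)$ contain a ball. That is exactly what Baire's theorem and separation provide, so the linear problem never has to be solved, and the linear and nonlinear iterations become one. Second, the objective is a coordinate of $\Phi_a$. The point produced by the iteration is thus feasible and has the right cost at once, and no error bound or duality theorem is required.

**3. Origin of the ideas.** The bounds themselves are known, and the individual devices are classical. The iteration in Lemma 1.1 is that of Banach and Schauder, in the nonlinear form of Graves [6]. Its use on convex sets goes back to Robinson [13] and to Zowe and Kurcyusz [15]. Related directional stability theorems are due to Arutyunov and Izmailov [1]. Adjoining the objective to the constraints and separating in the image space is a traditional route to multiplier rules; see [7]. Reversing the direction to obtain the lower bound is also standard; see [3]. The contribution of this note is to combine these devices into the direct proof of Lemma 3.1.

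## References

[1] A. V. Arutyunov, A. F. Izmailov, *Directional stability theorem and directional metric regularity*, Math. Oper. Res. 31 (2006), 526–543.

[2] K. Bai, J. J. Ye, *Directional derivative of the value function for parametric set-constrained optimization problems*, arXiv:2311.03604.

[3] J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] J. Gauvin, F. Dubeau, *Differential properties of the marginal function in mathematical programming*, Math. Programming Study 19 (1982), 101–119.

[5] J. Gauvin, J. W. Tolle, *Differential stability in nonlinear programming*, SIAM J. Control Optim. 15 (1977), 294–311.

[6] L. M. Graves, *Some mapping theorems*, Duke Math. J. 17 (1950), 111–114.

[7] M. R. Hestenes, *Calculus of Variations and Optimal Control Theory*, Wiley, New York, 1966.

[8] F. Lempio, H. Maurer, *Differential stability in infinite-dimensional nonlinear programming*, Appl. Math. Optim. 6 (1980), 139–152.

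[9] W. Mao, J. J. Ye, *Directional subdifferentials of the value function in Asplund spaces*, arXiv:2608.20241.

[10] H. V. Ngai, N. H. Tron, M. Théra, *Directional Hölder metric regularity*, arXiv:1508.01930.

[11] Nguyen Dinh Hoa, *Tangent cones and differential stability of parametrized nonconvex programming*, Univ. Iagel. Acta Math. 25 (1985).

[12] J.-P. Penot, *On regularity conditions in mathematical programming*, Math. Programming Study 19 (1982), 167–199.

[13] S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. 1 (1976), 130–143.

[14] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal. 13 (1976), 497–513.

[15] J. Zowe, S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim. 5 (1979), 49–62.
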